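# Asymptotically Optimal Universal Approximation by the Temporal and the Recurrent Temporal Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recurrent Temporal Restricted Boltzmann Machine (RTRBM) is known to approximate every time-homogeneous process on $n$-bit vectors with time dependence $m$. The known construction uses a separate RBM for every history, and so needs on the order of $2^{n(m+1)}/n$ hidden nodes or more. In this paper we show that the least sufficient number of hidden nodes is $(1+o(1))\,2^{n(m+1)/2}$ as $n+m\to\infty$. We prove the same for the basic Temporal Restricted Boltzmann Machine (TRBM), whose universality had been established only for $m=1$. For Markov chains $2^n$ hidden nodes suffice, and more than $2^n-n/2-1$ are necessary. In each case one machine achieves an arbitrarily small error per time step on sequences of every length. We close with a discussion of where the saving comes from.

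**Keywords:** TRBM, RTRBM, universal approximation, Markov processes, number of hidden units

## 1. Introduction

The Restricted Boltzmann Machine (RBM) can approximate any distribution on binary vectors (Freund and Haussler, 1991; Le Roux and Bengio, 2008), and much work has gone into the number $G(n)$ of hidden nodes needed for $n$ visible nodes (Montúfar and Ay, 2011; Montúfar, 2018). The TRBM (Sutskever and Hinton, 2007) and the RTRBM (Sutskever et al., 2008) extend the model to sequences by letting each hidden layer set the biases of the next.

Odense and Edwards (2016) proved universal approximation theorems for these models. They showed that the RTRBM approximates every time-homogeneous process with finite time dependence $m$, as does a generalized TRBM with connections reaching $m$ steps back. For the basic TRBM they treated $m=1$ and suggested that longer dependence should also be possible. Their machines contain an RBM for each of the $2^{nm}$ histories. This takes $2^{nm}G(n)$ hidden nodes, where $G(n)\ge 2^n/(n+1)-1$ by counting parameters. For $m=1$ they proposed $2^nG(n)$ as a plausible lower bound. Using one conditional RBM for all histories does not change the exponent, since it needs at least $(2^{nm}(2^n-1)-n)/(nm+n+1)$ hidden nodes (Montúfar et al., 2015).

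We determine the required size asymptotically. Put
$$S=2^{n(m+1)/2}.$$
Our main result, Theorem 5, states that for both the basic TRBM and the RTRBM the least number $N$ of hidden nodes giving universal approximation satisfies
$$S-\frac n2-1<N\le S+CS^{12/13},$$
where $C$ is an absolute constant. Thus the exponent in the earlier bound is halved, the proposed lower bound fails, and the leading constant is exactly $1$.

Several ingredients have precedents. Control nodes that recognize a visible configuration, chains that delay information, and a clock for the first time steps all appear in Odense and Edwards (2016). Recurrent threshold networks can simulate deterministic automata with a number of nodes proportional to the square root of the number of states (Indyk, 1995; Horne and Hush, 1996). Those simulations do not supply transition probabilities, a difficulty studied by Svete and Cotterell (2023). Identifying a transition by the labels of its two ends is the idea of a harmonious colouring (Edwards, 1997). Our lower bound is a parameter count of the kind made for conditional RBMs by Montúfar et al. (2015). The main contribution here is a construction that attains this count.

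### 1.1 The Restricted Boltzmann Machine

Let $V=\{0,1\}^n$ and $q=2^n$. An RBM with $N$ hidden nodes gives $(v,h)\in V\times\{0,1\}^N$ probability proportional to $\exp(c^\top v+h^\top u)$, where $u=W^\top v+b$. We call $u_j$ the *input* of hidden node $j$. Summing over $h$ gives
$$P(v)\propto e^{c^\top v}\prod_{j=1}^N(1+e^{u_j}).\tag{1}$$
Given $v$, the hidden nodes are independent, and node $j$ is on with probability $\sigma(u_j)$, where $\sigma(x)=1/(1+e^{-x})$.

### 1.2 Approximation

Write $v_{<t}=(v_0,\dots,v_{t-1})$. A process $R$ on $V$ is specified by conditional distributions $R(v_t\mid v_{<t})$ for $t\ge0$. It has *order* $m\ge1$ if there is a kernel $R_1$ with
$$R(v_t\mid v_{<t})=R_1(v_t\mid v_{t-1},\dots,v_{t-m})\qquad\text{for all }t\ge m.$$
The first $m$ conditional distributions are arbitrary. This is the class considered by Odense and Edwards. They fix a length $T$ and measure the error by
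$$KL_T(R\|P)=\sum_{v_{<T}}R(v_{<T})\log\frac{R(v_{<T})}{P(v_{<T})}.$$

Our constructions meet a stronger requirement. We say that $P$ *$\epsilon$-approximates* $R$ if
$$P(v_{<T})\ge e^{-\epsilon T}R(v_{<T})\qquad\text{for every }T\text{ and every }v_{<T}.\tag{2}$$
This gives $KL_T(R\|P)\le\epsilon T$ for all $T$ at once.

Replacing each conditional probability $\rho$ of $R$ by $(1-\eta)\rho+\eta/q$ gives a process $R'$ of the same order with $R'(v_{<T})\ge(1-\eta)^TR(v_{<T})$. Since $\eta>0$ is arbitrary, in proving upper bounds we may assume that $R$ is *positive*, meaning that none of its conditional probabilities is zero.

## 2. Approximation Results for the TRBM

The basic TRBM has parameters $(W,W',b,b_{init},c)$ and generates a sequence by the rule
$$P(v_t,h_t\mid h_{t-1})\propto\exp\big(c^\top v_t+h_t^\top(W^\top v_t+b+W'h_{t-1})\big).$$
At $t=0$ the vector $b_{init}$ takes the place of the temporal term $W'h_{t-1}$. We use this convention for all the networks below.

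### 2.1 Threshold Networks and Markov Chains

Parameters $(W,W',b,b_{init})$ also define a deterministic *threshold network*. On a visible sequence it computes
$$u_t=W^\top v_t+b+W's_{t-1},\qquad s_{t,j}=\mathbf 1[u_{t,j}>0].$$
We call the network *balanced* if there is a constant $\kappa$ such that, on every sequence and at every time,
$$|u_{t,j}|\ge\tfrac12\ \text{ for all }j,\qquad \sum_j\max(u_{t,j},0)=\kappa.$$
The second condition will ensure that running the network inside a TRBM does not disturb the visible distribution.

A *score* of the network is a sequence of functions $f_t(v_0,\dots,v_t)$ of the form
$$f_0=s_0^\top a,\qquad f_t=s_t^\top As_{t-1}\quad(t\ge1),$$
for a fixed vector $a$ and a fixed matrix $A$. Sums of scores are scores. A score *fits* a positive process $R$ at time $t$ if $f_t-\log R(v_t\mid v_{<t})$ does not depend on $v_t$.

**Lemma 1:** *Suppose that a balanced network with $N$ nodes has a score that fits the positive process $R$ at every time. Then for every $\epsilon>0$ some TRBM with $N$ hidden nodes $\epsilon$-approximates $R$.*

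**Proof:** See Appendix B.

Most of our networks are made of banks. A *bank* is a set of labelled nodes such that, at every time, one node has input $1/2$ and all others have input at most $-1/2$. Its *value* is the label of the node that is on. A network made of banks is balanced. If $B$ and $B'$ are banks, possibly equal, then any fixed function of the values $(B_t,B'_{t-1})$ is a score for $t\ge1$: we enter its table in the corresponding block of $A$. Independently, $f_0$ can be any function of $B_0$.

A *test* is a condition either on one bit of $v_t$, or on the value of one bank at time $t-1$. Each test of the second kind is assigned a fixed outcome of our choice at $t=0$.

**Lemma 2:** *Suppose that values are prescribed for finitely many banks as functions of $t$ and $v_0,\dots,v_t$. Suppose that each label has a finite list of tests, independent of $t$, which are all passed exactly when that label is the prescribed value. Then these banks are realized by a threshold network with one node per label.*

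**Proof:** Give each node the input $1/2$ minus the number of its tests that fail. The failure indicator of a test of the first kind is affine in $v_t$. For a test of the second kind it is a sum of coordinates of $s_{t-1}$ when $t\ge1$, and a constant, which we put in $b_{init}$, when $t=0$. Induction on $t$ shows that the values are as prescribed. ■

**Theorem 1:** *For every process $R$ of order $1$ and every $\epsilon>0$, some TRBM with $2^n$ hidden nodes $\epsilon$-approximates $R$.*

**Proof:** Use a single bank with value $v_t$, each label testing the $n$ visible bits. Take $f_0=\log R(v_0)$ and $f_t=\log R_1(v_t\mid v_{t-1})$, and apply Lemma 1. ■

This bank consists of the control nodes of Odense and Edwards. The temporal connections among these nodes can hold the whole transition matrix, so no other nodes are needed.

### 2.2 Longer Time Dependence

Set $v_t=0$ for $t<0$, and call $\tau_t=\min(t,m)$ the *clock*. A *position* $(d,k)$, with $0\le d<m$ and $1\le k\le n$, refers to bit $k$ of $v_{t-d}$. The *memory bank* of a set $D$ of positions has as its value the clock together with the bits in those positions. It has $(m+1)2^{|D|}$ nodes. Let $M_d$ be the memory bank holding $v_{t-d}$.

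If $M_0,\dots,M_{m-1}$ are present, then every memory bank, including these, satisfies the hypothesis of Lemma 2. The clock is tested on $M_0$, a bit with $d=0$ is tested on $v_t$, and a bit with $d\ge1$ is tested on $M_{d-1}$.

From now on, the constants implied in bounds on the number of nodes are absolute.

**Theorem 2:** *Let $m\ge3$. For every process $R$ of order $m$ and every $\epsilon>0$, some basic TRBM with at most $S+O(S^{12/13})$ hidden nodes $\epsilon$-approximates $R$.*

**Proof:** The idea is to use one large bank of about $S$ nodes, whose value we call the *address*. Two consecutive addresses will determine the last $m+1$ visible vectors, so the connections from this bank to itself can hold the $S^2$ numbers $\log R_1$.

We must also store the initial distribution. When $n$ is fixed it accounts for a constant fraction of the parameters, so we cannot afford separate nodes for it. However, adding a function of the history to $\log R_1$ does not affect the fit. We arrange the early addresses so that they can read these free numbers.

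We first define the address. If $m$ is odd, let $\ell=0$. If $m$ is even, let $\ell$ be the largest odd integer not exceeding $(m+1)/5$. Put
$$L=\frac{m-1-3\ell}{2},\qquad r=\lceil q^{\ell/2}\rceil,\qquad t_0=m+1-\max(L,1).$$
Then $L$ is a nonnegative integer and $3\le t_0\le m$. The address is
$$\phi_t=(v_t,\chi_t,\psi_t)\in V\times\mathbb Z_r^3\times V^L.$$

To define $\chi_t$, let $z_t=(v_{t-2},v_{t-5},\dots,v_{t-3\ell+1})\in V^\ell$. Fix an injection $V^\ell\to\mathbb Z_r^2$, let $(x_t,y_t)$ be the image of $z_t$, and set
$$\chi_t=(x_t,\ y_t+x_{t-1},\ y_{t-1}).$$
When $\ell=0$ this is a constant. The pair $(\chi_t,\chi_{t-1})$ displays $x_t,x_{t-1},y_{t-1},y_{t-2}$, and subtraction gives $y_t$ and $x_{t-2}$. It therefore determines $z_t,z_{t-1},z_{t-2}$. Since $3\ell+1=m-2L$,
$$(v_{t-1},\chi_t,\chi_{t-1})\ \text{ and }\ (v_{t-m+2L},\dots,v_{t-1})\ \text{ determine each other.}\tag{3}$$

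We call the coordinates $\psi_t(1),\dots,\psi_t(L)$ *slots*. For $t<m-L$ all slots are zero. For $t\ge m-L$, slot $j$ holds $v_{\mu(t,j)}$, where
$$\mu(t,j)=\max(j-1,\ t-m+2j-1).$$
If $L\ge2$, we identify $V$ with the field of $q$ elements and make three modifications:

- (a) at every time $t\ge m-1$, add the product $v_t\,v_{t-m+2L-2}$ to slot $1$;
- (b) at time $t=m-i$, for $2\le i\le L-1$, add $v_t$ to slot $i$;
- (c) at time $t=m-2$, add $1$ to slot $L$.

The proof has four steps. The first builds the network. The other three fit $R$, working backwards in time.

**Step 1:** We show that the address is the value of a bank. Include $M_0,\dots,M_{m-1}$, and a memory bank that holds $(z_t,z_{t-1})$ at time $t-1$. If $L\ge2$, also include a memory bank that holds $(v_{t-m+1},v_{t-m+2L-2})$ at time $t-1$.

Consider a label $(v,\chi,\psi)$. The condition $v_t=v$ consists of $n$ tests, and $\chi_t=\chi$ is one test. Since we already test $v_t=v$, we may replace $v_t$ by the constant $v$ in the formula for each slot.

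For $t\ge m-L$, the delay $t-\mu(t,j)=\min(t-j+1,\,m-2j+1)$ lies between $2$ and $m-1$. The clock determines this delay, whether the slot is set to zero, and which modifications apply. So, for each value $\tau$ of the previous clock, the condition $\psi_t(j)=\psi(j)$ concerns just one of our memory banks at time $t-1$. That bank also holds the clock. Hence
$$\text{“}\tau_{t-1}\ne\tau\ \text{ or }\ \psi_t(j)=\psi(j)\text{”}$$
is a test, and we include it for every $j$ and $\tau$. At $t=0$ both $\chi_0$ and $\psi_0$ are constants, and we assign the outcomes accordingly. Lemma 2 now applies.

**Step 2:** We fit all times $t\ge m$. If $L\ge2$, let $\tilde\psi_t$ be obtained from $\psi_t$ by subtracting $v_t\,\psi_{t-1}(L)$ from slot $1$. Otherwise let $\tilde\psi_t=\psi_t$. For $i\ge1$ put
$$\Gamma^i_t=\big(\phi_{t-1},\ \chi_t,\ \tilde\psi_t(i),\dots,\tilde\psi_t(L)\big).$$
This is a function of $(\phi_t,\phi_{t-1})$ that does not depend on $t$. Consequently every fixed function of $(v_t,\Gamma_t^i)$ is a score. Note also that $\Gamma^{i+1}_t$ is a function of $\Gamma^i_t$.

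Let $t\ge m$. For $L\ge2$ we have $\psi_{t-1}(L)=v_{t-m+2L-2}$, so the subtraction cancels (a). In all cases, then,
$$\tilde\psi_t(j)=v_{t-m+2j-1},\qquad \psi_{t-1}(j)=v_{t-m+2j-2}\qquad(1\le j\le L),$$
except that for $L\ge2$ the slot $\psi_{t-1}(1)$ has the additional term
$$v_{t-1}v_{t-m+2L-3}=v_{t-1}\tilde\psi_t(L-1).$$
This term can be computed from $\Gamma^1_t$ and removed. Together with (3), this shows that $\Gamma_t^1$ is an injective function of $(v_{t-m},\dots,v_{t-1})$, the same function for every $t\ge m$. In particular it does not depend on $v_t$.

There is therefore a fixed function of $(v_t,\Gamma^1_t)$ equal to $\log R_1(v_t\mid v_{t-1},\dots,v_{t-m})$ for all $t\ge m$. We take it as our first score.

**Step 3:** We fit the times $t_0\le t<m$. There are none unless $L\ge2$, in which case they are $t=m-i$ with $1\le i\le L-1$. We claim that at such a time:

- (i) $\Gamma_t^{i+1}$ does not depend on $v_t$;
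- (ii) $\Gamma_t^i$ determines $v_0,\dots,v_t$.

The slots $i+1,\dots,L$ of $\tilde\psi_t$ hold
$$v_{i+1},\ v_{i+3},\ \dots,\ v_{2L-1-i},\tag{4}$$
apart from the constant added by (c) when $i=2$. Neither $\phi_{t-1}$ nor $\chi_t$ depends on $v_t$, so (i) follows.

Since $m-L\le t-1\le m-2$, the slots of $\psi_{t-1}$ hold
$$v_0,v_1,\dots,v_i,\quad\text{followed by}\quad v_{i+2},v_{i+4},\dots,v_{2L-2-i},\tag{5}$$
possibly modified by (b) and (c). The second list is empty when $i=L-1$. The modifications add $v_{t-1}$ or $1$ to known slots, so they can be undone. Now (4) and (5) give $v_0,\dots,v_{2L-1-i}$, and (3) gives $v_{2L-i},\dots,v_{t-1}$.

It remains to recover $v_t$ from slot $i$. If $i\ge2$, then (b) gives $\tilde\psi_t(i)=v_{i-1}+v_t$. If $i=1$, then (c) gives $\psi_{t-1}(L)=v_{2L-3}+1$, and so
$$\tilde\psi_t(1)=v_0+v_tv_{2L-3}-v_t(v_{2L-3}+1)=v_0-v_t.$$
This proves (ii).

We now correct the score for $i=1,2,\dots,L-1$ in turn. By (ii), adding a suitable fixed function of $\Gamma^i_t$ makes the score fit at time $m-i$. At any later time $t'$, the added term does not depend on $v_{t'}$. For $t'\ge m$ this follows from Step 2. For $t'=m-i'$ with $1\le i'<i$, it follows from (i), because $\Gamma^i_{t'}$ is a function of $\Gamma^{i'+1}_{t'}$. Each correction thus preserves the fit at all later times, and the resulting score fits for all $t\ge t_0$.

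**Step 4:** We fit the times $t<t_0$. Split the $nt_0$ positions with $d<t_0$ into sets $D$ and $D'$, where $|D|=\lceil nt_0/2\rceil$ and $D$ contains all positions with $d=0$. Add the memory bank $E$ of $D$ and the memory bank $E'$ of $\{(d-1,k):(d,k)\in D'\}$. Together they have at most $3(m+1)q^{t_0/2}$ nodes.

The clock in $E_t$ shows whether $t<t_0$. For $1\le t<t_0$ the pair $(E_t,E'_{t-1})$ determines $t$ and $v_0,\dots,v_t$, while $E_0$ determines $v_0$. So there is a score that takes any prescribed values for $t<t_0$ and vanishes for $t\ge t_0$. Adding a suitable one gives a fit at every time.

By Lemma 1, it only remains to count the nodes. The address bank has $q^{L+1}r^3$ nodes, and $q^{L+1+3\ell/2}=S$. For odd $m$ its size is exactly $S$. For even $m$, the maximality of $\ell$ gives $m+1<5\ell+10$. Both sides are odd, so $m+1\le5\ell+8\le13\ell$. Hence
$$q^{L+1}r^3\le S(1+q^{-\ell/2})^3\le S+7Sq^{-\ell/2}\le S+7S^{12/13}.$$
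The other banks have at most
$$(m+1)\big(mq+q^{2\ell}+q^2\,\mathbf 1[L\ge2]+3q^{t_0/2}\big)$$
nodes. Here $q\le S^{1/2}$ and $q^{2\ell}\le S^{4/5}$. If $L\ge2$, then $m\ge5$ and $q^2\le S^{2/3}$. Also
$$\max(L,1)\ge\frac{L+1}{2}=\frac{m+1-3\ell}{4}\ge\frac{m+1}{10},$$
so $q^{t_0/2}\le S^{9/10}$. Since $m+1\le2\log_2S$, these banks have $O(S^{9/10}\log^2S)=O(S^{12/13})$ nodes in total. ■

The case $m=2$ needs another construction, because there is no room for the three delays used by $\chi_t$. We handle it by letting many nodes be on at once.

**Theorem 3:** *The conclusion of Theorem 2 also holds for $m=2$.*

**Proof:** Let $r=\lceil\sqrt q\rceil$ and let $p$ be the least prime greater than $r$. Read $v_t$ as an integer written in binary, so that it is a linear function of the visible bits. Write $v_t=rx_t+y_t$ with $0\le x_t,y_t<r$.

**Step 1:** We build a balanced network. Start with the bank $M_0$, which has $3q$ nodes and requires no other bank. Add a node $(\alpha,\gamma,k)$ for all $0\le\alpha,\gamma<r$ and $k\in\{0,\dots,p-1\}\cup\{*\}$. Put
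$$\theta_k(x)=\min\big((k-x)\bmod p,\ r\big),\qquad\theta_*(x)=r,$$
and give the node $(\alpha,\gamma,k)$ the input
$$\begin{cases}v_t-r\alpha-\theta_k(x_{t-1})+\frac12&\text{if }y_{t-1}=\gamma,\\[2pt] v_t-q+\frac12&\text{otherwise.}\end{cases}$$
This is $v_t$ plus a function of $v_{t-1}$. The latter is supplied by connections from $M_0$, or by $b_{init}$ at $t=0$. All these inputs have absolute value at least $1/2$, and in the second case they are negative.

The multiset of values $\theta_k(x)$, as $k$ varies, does not depend on $x$. So the positive inputs of the new nodes sum to a function $F(v_t)$ of $v_t$ alone. Multiply the input of the node of $M_0$ labelled $(\tau,v)$ by $1+2(\max F-F(v))$. This factor is at least $1$, so no state changes. The positive inputs of the whole network now sum to $\frac12+\max F$, and the network is balanced.

**Step 2:** We find a score. Let $g(x,y)\in\{0,1\}^p$ be the indicator vector of $\{x,x+1,\dots,x+y\}$ modulo $p$. For $k\ne*$ define
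$$e_t(\alpha,\gamma,k)=s_t(\alpha,\gamma,k)-s_t(\alpha,\gamma,*).$$
This is the indicator that $y_{t-1}=\gamma$ and $r\alpha+\theta_k(x_{t-1})\le v_t<r\alpha+r$. In other words,
$$e_t(\alpha,\gamma,k)=\mathbf 1[x_t=\alpha,\ y_{t-1}=\gamma]\;g_k(x_{t-1},y_t).$$
Since $e_t$ is linear in $s_t$, any matrix $B$ gives a score $e_t^\top Be_{t-1}$ for $t\ge1$. Dividing $B$ into $p\times p$ blocks, this score equals
$$g(x_{t-1},y_t)^\top\,B_{(x_t,y_{t-1}),(x_{t-1},y_{t-2})}\;g(x_{t-2},y_{t-1}).\tag{6}$$

Each choice of $x_t,y_{t-1},x_{t-1},y_{t-2}$ has its own block. Fix one such choice, with block $B'$. As $y_t$ and $x_{t-2}$ range over $0,\dots,r-1$, the values (6) form the matrix $U^\top B'U'$. Here $U$ has columns $g(x_{t-1},y)$ for $0\le y<r$, and $U'$ has columns $g(x,y_{t-1})$ for $0\le x<r$.

The columns of $U$ are indicators of strictly increasing nonempty sets, so they are independent. The columns of $U'$ are distinct columns of a circulant matrix whose eigenvalues are $1+\omega+\dots+\omega^{y_{t-1}}$, where $\omega^p=1$. None of these vanishes, because $p$ is prime and $1\le y_{t-1}+1<p$. Thus $U$ and $U'$ both have rank $r$, and $U^\top B'U'$ can be any $r\times r$ matrix.

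We may therefore make (6) equal to $\log R_1(v_t\mid v_{t-1},v_{t-2})$, which fits all $t\ge2$. The times $0$ and $1$ are corrected as in Step 4 of Theorem 2, with $t_0=2$ and $E=E'=M_0$.

Lemma 1 now gives a TRBM with $r^2(p+1)+3q$ hidden nodes. For all large $x$ the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001), so $p=r+O(r^{0.525})$. Since $r=S^{1/3}+O(1)$, the number of nodes is $S+O(S^{0.85})$. ■

## 3. Approximation Results for the RTRBM

The RTRBM has the same parameters as the TRBM, but it passes forward the real vector
$$\hat h_t=\sigma(W^\top v_t+b+W'\hat h_{t-1})$$
in place of a sampled hidden state. Its conditional distribution $Q(v_t\mid v_{<t})$ is given by (1) with input $W^\top v_t+b+W'\hat h_{t-1}$. To transfer our constructions, we must check that the differences between $\hat h_t$ and $s_t$ do not accumulate.

**Theorem 4:** *Under the hypothesis of Lemma 1, for every $\epsilon>0$ there is an RTRBM $Q$ with $N$ hidden nodes such that*
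$$|\log Q(v_t\mid v_{<t})-\log R(v_t\mid v_{<t})|\le\epsilon$$
*for every sequence and every $t$. Consequently Theorems 1, 2 and 3 hold for the RTRBM with the same numbers of hidden nodes.*

**Proof:** Let the balanced network have parameters $(W,W',b,b_{init})$, and let the score be given by $(A,a)$. For large $\beta$ use the machine with $c=0$ and remaining parameters
$$(\beta W,\ \ \beta W'+A,\ \ \beta b,\ \ \beta b_{init}+a).\tag{7}$$
Put $\delta_0=a$ and $\delta_t=As_{t-1}$ for $t\ge1$. These vectors are uniformly bounded, and $f_t=s_t^\top\delta_t$. In this proof the implied constants may depend on the network and the score, but not on $\beta$, $t$ or the sequence.

We claim that $\|\hat h_t-s_t\|_\infty\le\beta^{-2}$ for all $t$. If $t=0$, or if the claim holds at time $t-1$, then the input of the machine at time $t$ is
$$\hat u_t=\beta u_t+\delta_t+O(1/\beta).$$
Each coordinate has the sign of $u_{t,j}$ and absolute value at least $\beta/2-O(1)$. Hence $\|\hat h_t-s_t\|_\infty=O(e^{-\beta/2})$. This is at most $\beta^{-2}$ once $\beta$ exceeds a bound independent of $t$, and the claim follows by induction.

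Using $0\le\log(1+e^x)-\max(x,0)\le e^{-|x|}$ and the balance of the network, we get
$$\sum_j\log(1+e^{\hat u_{t,j}})=s_t^\top\hat u_t+O(e^{-\beta/2})=\beta\kappa+f_t+O(1/\beta).$$
The score fits $R$, so normalizing over $v_t$ in (1) gives
$$\log Q(v_t\mid v_{<t})=\log R(v_t\mid v_{<t})+O(1/\beta).$$
Taking $\beta$ large proves the first assertion, and summing over $t$ gives (2). Theorems 1, 2 and 3 used the TRBM only through Lemma 1, so they carry over. ■

We now show that these constructions are asymptotically optimal, even if only the finite-length requirement of Odense and Edwards is imposed.

**Theorem 5:** *Consider either the basic TRBM or the RTRBM. Let $N(n,m)$ be the least $N$ such that, for every process $R$ of order $m$ on $\{0,1\}^n$, every $T$ and every $\epsilon>0$, some machine $P$ with $N$ hidden nodes has $KL_T(R\|P)<\epsilon$. There is an absolute constant $C$ such that for all $n,m\ge1$, with $S=2^{n(m+1)/2}$,*
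$$S-\frac n2-1<N(n,m)\le S+CS^{12/13}.$$
*Moreover $N(n,1)\le2^n$. The upper bounds also hold for approximation in the sense of (2).*

**Proof:** The upper bounds follow from Theorems 1 to 4, applied with $\epsilon/(2T)$.

For the lower bound let $N=N(n,m)$ and $T=m+1$. Every distribution on $V^{m+1}$ is the law of the first $m+1$ vectors of some process of order $m$. These distributions form a simplex of dimension $S^2-1$. The machine has $K=N^2+(n+2)N+n$ parameters. Let $\Phi$ be the map from $\mathbb R^K$ to the simplex that sends the parameters to the law of $v_{<T}$. By Pinsker's inequality, the image of $\Phi$ is dense.

For both models, $\Phi$ is a finite composition of arithmetic operations and exponentials. It is therefore definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure a definable map does not increase dimension, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4). It follows that $K\ge S^2-1$. Thus
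$$\left(N+\frac n2+1\right)^2=K+1+\frac{n^2}{4}>S^2.\qquad■$$

Because (2) holds for all lengths at once, we can also treat processes with infinite time dependence. For a stationary process, let $H_t$ be the conditional entropy of $v_t$ given $v_{<t}$. These numbers decrease to the entropy rate $H$.

**Corollary 1:** *Let $R$ be any stationary process on $V$, let $m\ge1$ and let $\epsilon>0$. In either model there is a machine $P$ with at most $S+CS^{12/13}$ hidden nodes such that*
$$KL_T(R\|P)\le(H_m-H+\epsilon)\,T\qquad\text{for all }T.$$
*In particular, the error per time step can be made arbitrarily small.*

**Proof:** Let $R'$ be a process of order $m$ that agrees with $R$ on the first $m+1$ vectors. By stationarity and the chain rule,
$$KL_T(R\|R')=\sum_{m\le t<T}(H_m-H_t)\le(H_m-H)T.$$
Choose $P$ to $\epsilon$-approximate $R'$. Then (2) gives $KL_T(R\|P)\le KL_T(R\|R')+\epsilon T$. ■

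## 4. Conclusion

The basic TRBM and the RTRBM need asymptotically the same number of hidden nodes to approximate all processes of order $m$. At that size, the ratio of the number of parameters of the machine to the dimension of the target class tends to $1$. The saving over the earlier construction comes from where the probabilities are kept. A machine with $N$ hidden nodes has $nN$ visible-hidden weights but $N^2$ temporal weights. Odense and Edwards keep the probabilities in the former and use the latter for switching, whereas we keep them in the latter.

Several questions remain. We have not optimized the exponent $12/13$, and the case $m=1$ suggests that the true second-order term may be much smaller. The generalized TRBM contains the basic one, so our upper bound applies to it. However, it has $m$ temporal matrices, and counting parameters leaves room for a further saving by a factor of about $\sqrt m$. Finally, our lower bound concerns arbitrarily small error, and fewer nodes may suffice when a fixed error is allowed.

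## Appendix A.

The main notation used in the proofs is collected below.

| Symbol | Meaning |
|---|---|
| $q,\ S$ | $2^n$ and $2^{n(m+1)/2}$ |
| $u_t,\ s_t$ | inputs and states of a threshold network |
| $\kappa$ | sum of the positive inputs of a balanced network |
| $f_t$ | the score given by $(A,a)$ |
| $\tau_t$ | the clock $\min(t,m)$ |
| $M_d$ | the memory bank holding $v_{t-d}$ |
| $\phi_t=(v_t,\chi_t,\psi_t)$ | the address |
| $\Gamma^i_t$ | the data from two consecutive addresses used in Steps 2 and 3 of Theorem 2 |
| $t_0$ | the first time fitted by the address bank |

## Appendix B.

**Proof of Lemma 1:** Use the parameters (7) with $c=0$, and put $\delta_0=a$ and $\delta_t=As_{t-1}$ for $t\ge1$. The implied constants below do not depend on $\beta$, $t$ or the visible sequence.

Suppose that $t=0$ or that $h_{t-1}=s_{t-1}$. Then the input of the TRBM at time $t$ is exactly $\beta u_t+\delta_t$. For large $\beta$, each coordinate has the sign of $u_{t,j}$ and absolute value at least $\beta/2-O(1)$. Therefore
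$$\sum_j\log\big(1+e^{\beta u_{t,j}+\delta_{t,j}}\big)=\beta\kappa+f_t+O(e^{-\beta/2}).$$
Since the score fits $R$, normalizing (1) gives
$$\log P(v_t\mid h_{t-1}=s_{t-1})=\log R(v_t\mid v_{<t})+O(e^{-\beta/2}),$$
where the condition on $h_{t-1}$ is omitted at $t=0$. The hidden nodes are conditionally independent, so
$$\log P(h_t=s_t\mid v_t,\,h_{t-1}=s_{t-1})=\sum_j\log\sigma\big(|\beta u_{t,j}+\delta_{t,j}|\big)=O(e^{-\beta/2}).$$
We can thus choose one $\beta$ such that, for every sequence and every $t$,
$$P(v_t,\,h_t=s_t\mid h_{t-1}=s_{t-1})\ge e^{-\epsilon}R(v_t\mid v_{<t}).$$
The probability $P(v_{<T})$ is a sum over hidden sequences. Keeping only the term in which $h_t=s_t$ for all $t<T$ gives $P(v_{<T})\ge e^{-\epsilon T}R(v_{<T})$. ■

## References

R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proceedings of the London Mathematical Society*, 83:532–562, 2001.

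K. Edwards. The harmonious chromatic number of bounded degree graphs. *Journal of the London Mathematical Society*, 55:435–447, 1997.

Y. Freund and D. Haussler. Unsupervised learning of distributions on binary vectors using two layer networks. *Advances in Neural Information Processing Systems*, 4:912–919, 1991.

B. G. Horne and D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9:243–252, 1996.

P. Indyk. Optimal simulation of automata by neural nets. *Symposium on Theoretical Aspects of Computer Science*, pages 337–348, 1995.

N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20:1631–1649, 2008.

G. Montúfar. Restricted Boltzmann machines: Introduction and review. arXiv:1806.07066, 2018.

G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23:1306–1319, 2011.

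G. Montúfar, N. Ay, and K. Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. *Journal of Machine Learning Research*, 16:2405–2436, 2015.

S. Odense and R. Edwards. Universal approximation results for the temporal restricted Boltzmann machine and the recurrent temporal restricted Boltzmann machine. *Journal of Machine Learning Research*, 17(158):1–21, 2016.

I. Sutskever and G. Hinton. Learning multilevel distributed representations for high-dimensional sequences. *International Conference on Artificial Intelligence and Statistics*, 2007.

I. Sutskever, G. Hinton, and G. Taylor. The recurrent temporal restricted Boltzmann machine. *Advances in Neural Information Processing Systems*, 21:1601–1608, 2008.

A. Svete and R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161, 2023.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

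A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.
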